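\documentclass[journal,onecolumn,letterpaper,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{fact}[theorem]{Fact}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\val}{\mathrm{val}^*}
\newcommand{\gB}{\gamma_{\mathrm{Bell}}}
\newcommand{\kb}[2]{|#1\rangle\!\langle #2|}
\allowdisplaybreaks

\begin{document}

\title{Factorization Norms, Bell Correlations, and Undecidability in Non-Interactive Locally Private Estimation of Observables}
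\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How many privatized copies of a quantum state are needed to estimate a given family of observables? For classical queries under non-interactive local differential privacy, a factorization norm gives the answer, and a semidefinite program computes it. We study the quantum question, allowing any private channel and any joint measurement of its outputs. For pure $\varepsilon$-privacy in dimension $d$, we show that a Hilbert space factorization norm determines the sample complexity of every family when $\varepsilon\le 2/\sqrt d$. For fixed $\varepsilon$ and observables that multiply a classical query by a coherence between two basis states, it is determined instead by a norm built from quantum Bell correlations. Both formulas hold up to a squared logarithm and a factor of two in the accuracy. Combining the Bell correspondence with the recent theorem $\text{LIN-MIP}^*=\text{RE}$, we prove that there is no computable formula for general families. For any fixed $\varepsilon>0$, accuracy $\beta\le1/2$, and $\alpha\in(0,1)$, it is undecidable whether a family of at most $2^m$ observables on $m$ qubits needs $O(m^2)$ copies or at least $2^{m^{1-\alpha}}$ copies. Moreover, attaining $O(m^2)$ copies can require messages longer than any prescribed computable function of $m$. Pauli observables escape this obstruction: for them, a convex program determines the sample complexity up to squaring and logarithmic factors.
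\end{abstract}

\tableofcontents

\section{Introduction}

In the local model of differential privacy, each user randomizes their own data before it reaches an untrusted analyzer~\cite{KLNRS,DJW}. The classical theory tells us what this costs, task by task. Up to polynomial factors, locally private learning has the power of statistical queries~\cite{KLNRS}. For non-interactive protocols, Edmonds, Nikolov, and Ullman~\cite{ENU} showed that the sample complexity of any family of linear queries is given, up to logarithmic factors, by the approximate $\gamma_2$ norm of its query matrix. One can therefore compute a nearly optimal mechanism from the list of queries. Its messages can also be short, since one bit per user suffices at high privacy when public randomness is available~\cite{BS}.

Quantum local differential privacy (QLDP) imposes the same requirement on a channel applied to a quantum state~\cite{HRF}. Its cost has been studied for testing between two states~\cite{NW,CHR}, and protocols built from private measurements are equivalent to quantum statistical queries~\cite{AK}. Quantum outputs can improve on classical ones even for classical data~\cite{Yoshida}, although every $\varepsilon$-QLDP channel on a $d$-dimensional system breaks entanglement once $\varepsilon\le\ln\frac{d}{d-1}$~\cite{BNL}.

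Our starting point is the work of Nuradha, Bhalerao, and Leditzky~\cite{NBL}. They defined the sample complexity of estimating $\Tr[O\rho]$ as an optimum over all private channels and all procedures of the analyzer, and showed that it scales as $(\varepsilon\beta)^{-2}$ for one fixed observable, accuracy $\beta$, and $\varepsilon<1$. For $M$ observables they gave two protocols. One pays a factor $M$. The other, a private form of classical shadows, pays $\log M$ and a factor $d^2$. Private shadows under a probabilistic notion of privacy appear in~\cite{Shi}. These results leave open which families of observables can be estimated from few copies, and how to find a good mechanism for a given family.

We address both questions in the non-interactive model of~\cite{NBL}. The classical factorization theorem extends to all families of observables when $\varepsilon$ is small compared with $d^{-1/2}$. When $\varepsilon$ is a constant, complete positivity of the mechanism becomes a binding constraint, and we show that it can encode an arbitrary linear system game. As a result, efficient private estimability is undecidable.

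\subsection{Main Contributions}

\noindent\textbf{Computable Regimes:} We first reduce the sample complexity under $\varepsilon$-QLDP to a single-copy variance (Proposition~\ref{prop:single}). The reduction loses a squared logarithm and a factor of two in $\beta$, and the characterizations below inherit these losses. For $\varepsilon\le2/\sqrt d$, the variance of every family is of order $\gamma_2^2/\varepsilon^2$, where $\gamma_2$ is a Hilbert space factorization norm (Theorem~\ref{thm:high}). For Pauli observables and fixed $\varepsilon$ and $\beta$, a convex program determines it up to squaring (Theorem~\ref{thm:pauli}).

\medskip
\noindent\textbf{Bell Correlations:} Suppose that each user holds a classical attribute and a quantum register, and that each observable is a function of the attribute times a coherence between two basis states. For the families of this kind in~\eqref{eq:family}, we determine the variance up to a factor depending only on $\varepsilon$ (Theorem~\ref{thm:bell}). It is the square of the smallest factor by which a quantum Bell correlation must be scaled to approximate the query matrix. The proof converts private mechanisms into entangled strategies and back. Privacy corresponds to no-signalling, and complete positivity corresponds to joint measurability.

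\medskip
\noindent\textbf{Undecidability and Communication Cost:} Fix $\varepsilon>0$, $\beta\le 1/2$, a failure probability below $1/2$, and $\alpha\in(0,1)$. No algorithm can distinguish families on $m$ qubits that need $O(m^2)$ copies from those that need $2^{m^{1-\alpha}}$ (Theorem~\ref{thm:main}). The families have at most $2^m$ members, so $O(m2^m)$ copies always suffice and the gap is close to the largest possible. The conclusion persists under $(\varepsilon,\delta)$-QLDP when $\delta$ is exponentially small in $m$. Furthermore, for every computable $f$ there are families that need only $O(m^2)$ copies, but need $2^{m^{1-\alpha}}$ copies if each message is limited to $f(m)$ qubits (Theorem~\ref{thm:comm}). These two theorems use the hardness of linear system games with perfect completeness~\cite{LIN1,LIN2}, which strengthens~\cite{JNVWY,TV}. Remark~\ref{rem:TV} records what follows from~\cite{TV} alone.

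\section{Notation and Preliminaries}

\subsection{Notations}

All Hilbert spaces are finite-dimensional. We write $\|\cdot\|$, $\|\cdot\|_1$, and $\|\cdot\|_2$ for the operator, trace, and Hilbert--Schmidt (or Euclidean) norms, and $\|\cdot\|_{\max}$ for the largest absolute value of a matrix entry. The trace distance is $T(\rho,\sigma)=\frac12\|\rho-\sigma\|_1$ and the fidelity is $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1^2$. The adjoint of a channel $\cA$ is $\cA^\dagger$. A \emph{family} $\cO=(O_1,\dots,O_M)$ consists of Hermitian operators on $\mathbb C^d$, $d\ge2$, with $\|O_i\|\le1$. Throughout, $\varepsilon>0$, $\beta\in(0,1)$, $\eta\in(0,1/2)$, and
\[
t\coloneqq\tanh(\varepsilon/2).
\]

\subsection{Quantum Local Differential Privacy}

\begin{definition}[\cite{HRF}]
A channel $\cA$ is $(\varepsilon,\delta)$-QLDP if $\Tr[(\cA(\rho)-e^\varepsilon\cA(\rho'))_+]\le\delta$ for all states $\rho,\rho'$, where $(\cdot)_+$ is the positive part. It is $\varepsilon$-QLDP if this holds with $\delta=0$, that is, if $\cA(\rho)\le e^\varepsilon\cA(\rho')$.
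\end{definition}

Since $(1+t)/(1-t)=e^\varepsilon$, a sufficient condition for $\varepsilon$-QLDP is that some state $\sigma$ satisfies
\begin{equation}\label{eq:sandwich}
(1-t)\sigma\le\cA(\rho)\le(1+t)\sigma\qquad\text{for all states }\rho.
\end{equation}
We put $\sigma_\cA\coloneqq\cA(I/d)$ and always restrict the output space to its support.

\begin{definition}[Sample Complexity]
Let $n^*(\cO,\beta,\eta,\varepsilon,\delta)$ be the least $n$ for which there are an $(\varepsilon,\delta)$-QLDP channel $\cA$ and a measurement of $\cA(\rho)^{\otimes n}$ whose outcome $(\hat o_1,\dots,\hat o_M)$ satisfies
\[
\Pr\Big[\max_i|\hat o_i-\Tr[O_i\rho]|\le\beta\Big]\ge1-\eta\qquad\text{for every state }\rho .
\]
We omit $\delta$ when it is zero, and write $n^*(\cO)$ when the other parameters are fixed.
\end{definition}

For $M=1$ this is the quantity introduced in~\cite{NBL}. The channel may depend on $\cO$, and its output dimension is unrestricted.

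\subsection{Parity Games}

Let $\cZ$ and $\cY$ be finite sets, let $V=\mathbb F_2^r$, and put $N=2^r$. Attach to each $y\in\cY$ a nonzero \emph{label} $a_y\in V$. In a two-player game, Alice receives $z\in\cZ$ and answers $x\in V$. Bob receives $y\in\cY$ and tries to predict the parity $a_y\cdot x$. We describe Alice's measurement by the states that it leaves on Bob's side.

\begin{definition}[Strategies and Correlations]\label{def:strategy}
A strategy of dimension $D$ consists of a state $\sigma$ on $\mathbb C^D$, operators $\sigma_{x|z}\ge0$ with $\sum_x\sigma_{x|z}\le\sigma$ for each $z$, and Hermitian operators $B_y$. Its correlation is the matrix
\[
R(z,y)\coloneqq\sum_{x\in V}(-1)^{a_y\cdot x}\Tr[\sigma_{x|z}B_y].
\]
The strategy is \emph{bounded} if $\|B_y\|\le1$ for all $y$. We denote by $\cQ$ the set of correlations of strategies, of any dimension, with $\Tr[\sigma B_y^2]\le1$ for all $y$.
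\end{definition}

We may assume that $\sum_x\sigma_{x|z}=\sigma$. Indeed, spreading the deficit evenly over $x$ does not change $R$, because the labels are nonzero. Alice can then prepare the $\sigma_{x|z}$ by measuring a purification of $\sigma$~\cite{HJW}. Bounded strategies are therefore the usual entangled strategies in which Bob outputs a sign. Their correlations lie in $\cQ$ and have entries in $[-1,1]$. In $\cQ$, Bob may more generally output a real number with second moment at most one.

A \emph{parity game} $\cG$ is specified by the labels, a rational distribution $\pi$ on $\cZ\times\cY$, and signs $c(z,y)\in\{\pm1\}$. The players win if Bob's sign equals $c(z,y)(-1)^{a_y\cdot x}$. The bias $\omega(\cG)$ is the supremum of $\E_\pi[cR]$ over bounded strategies, and $\omega_D(\cG)$ is the supremum over those of dimension at most $D$. Writing $\val$ for the entangled value of a game, we have $\val(\cG)=(1+\omega(\cG))/2$.

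\section{Privately Estimating Many Observables}

\subsection{A Single-Copy Formula}

The simplest estimators measure an observable $B_i$ on the outputs and average the results. The following quantity describes the best of them.

\begin{definition}[Private Variance]\label{def:v}
Let $v_\varepsilon(\cO,\beta)$ be the infimum of $\max_i\Tr[\sigma_\cA B_i^2]$ over $\varepsilon$-QLDP channels $\cA$, Hermitian operators $B_i$, and real numbers $s_i$ such that
\[
\|\cA^\dagger(B_i)+s_iI-O_i\|\le\beta\qquad\text{for all }i.
\]
\end{definition}

The $B_i$ need not commute. To estimate all of them from the same copies we use shadow tomography~\cite{Aaronson}, in a form whose cost does not depend on the dimension.

\begin{fact}[{\cite[Theorem~1.1]{GPSTW}}, \cite{JHL}]\label{fact:shadow}
The expectations of $L\ge2$ observables of norm at most one can all be estimated within $\xi$, with probability at least $1-\eta$, from $O(\xi^{-2}\log L\,\log(L/\eta))$ copies of the state.
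\end{fact}

\begin{proposition}\label{prop:single}
There is a universal constant $K_0$ such that every family satisfies
\[
\frac{v_\varepsilon(\cO,\beta)}{4e^\varepsilon\beta^2}\ln\frac1{4\eta(1-\eta)}
\le n^*(\cO,\beta,\eta,\varepsilon)\le
K_0\left(1+\frac{e^\varepsilon v_\varepsilon(\cO,\beta/2)}{\beta^2}\right)\ln^2\frac{2M}{\beta\eta}.
\]
\end{proposition}

The lower bound adapts the modulus-of-continuity method of Donoho and Liu~\cite{DL}, which was brought to classical local privacy in~\cite{RS}. The proof is in Appendix~\ref{app:single}. In the rest of the paper we evaluate $v_\varepsilon$.

\subsection{High Privacy Regime}

Let $\gamma_2(\cO,\beta)$ be the infimum of $\max_i\|h_i\|_2$ over Hermitian operators $A_1,\dots,A_J$, vectors $h_i\in\mathbb R^J$, and real numbers $s_i$ such that
\begin{equation}\label{eq:gamma2}
\sum_j\big(\Tr[A_j(\rho-\rho')]\big)^2\le1\ \text{ for all states }\rho,\rho',
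\qquad
\Big\|\sum_jh_{ij}A_j+s_iI-O_i\Big\|\le\beta\ \text{ for all }i.
\end{equation}
This is the norm of~\cite{ENU}, with the probability simplex replaced by the state space and with constant shifts made free. One may take $J\le d^2$. The optimization is then semialgebraic, so its value is computable.

\begin{theorem}[Factorization at High Privacy]\label{thm:high}
For every family $\cO$ on $\mathbb C^d$ and every $\varepsilon\le2/\sqrt d$,
\[
\frac{\gamma_2(\cO,\beta)^2}{(e^\varepsilon-e^{-\varepsilon})^2}\le v_\varepsilon(\cO,\beta)\le\frac{9\,\gamma_2(\cO,\beta)^2}{t^2}.
\]
The lower bound holds for every $\varepsilon>0$.
\end{theorem}

Thus the sample complexity in this regime is $\gamma_2^2/(\varepsilon\beta)^2$, up to the losses in Proposition~\ref{prop:single}. The mechanism encodes the vector $(\Tr[A_j\rho])_j$ as a random-matrix perturbation of the maximally mixed state. The restriction on $\varepsilon$ is used only to make this map completely positive. See Appendix~\ref{app:high}.

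\subsection{Pauli Observables}

A Pauli channel $\Lambda$ on $d=2^m$ dimensions acts on each Pauli operator as $\Lambda(P)=\lambda_PP$. For a family $\cO$ of non-identity Pauli operators, define
\[
\lambda^*(\cO)\coloneqq\max\Big\{\min_{P\in\cO}\lambda_P:\ \Lambda\text{ is a Pauli channel with }\Lambda(\rho)\le 2I/d\text{ for all states }\rho\Big\}.
\]
This is a convex semialgebraic program in $d^2$ variables, so $\lambda^*$ is computable. The depolarizing channel shows that $\lambda^*\ge1/d$.

\begin{theorem}\label{thm:pauli}
For every family of non-identity Pauli operators and every $\varepsilon>0$,
\[
\frac{(1-\beta)^2}{e^\varepsilon\lambda^*(\cO)}\le v_\varepsilon(\cO,\beta)\le\frac1{t^2\lambda^*(\cO)^2}.
\]
The upper bound is achieved by a Pauli channel.
\end{theorem}

The proof, in Appendix~\ref{app:pauli}, composes an arbitrary mechanism with its Petz recovery map and twirls the result. The quadratic loss is analogous to the one in the pretty good measurement argument of K\"onig and Terhal~\cite{KT}.

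\section{Private Estimation and Bell Correlations}\label{sec:bell}

Fix $\cZ$, $\cY$, $V$, and labels $a_y$ as above. Each user now holds a state on $\mathbb C^{\cZ}\otimes\mathbb C^V$, whose first factor we think of as a classical attribute. For $u\ne w$ in $V$, let $W_{u,w}\coloneqq\kb uw+\kb wu$. A query matrix $C\in[-1,1]^{\cZ\times\cY}$ defines the family $\cO_C$ with members
\begin{equation}\label{eq:family}
O_{y,u}\coloneqq\sum_{z\in\cZ}C(z,y)\,\kb zz\otimes W_{u,u+a_y},\qquad y\in\cY,\ u\in V.
\end{equation}
The second factor measures the difference between the fidelities with the two states $(|u\rangle\pm|u+a_y\rangle)/\sqrt2$. We will show that the cost of $\cO_C$ is governed by
\[
\gB(C,\beta)\coloneqq\inf\{g\ge0:\ \|C-gR\|_{\max}\le\beta\text{ for some }R\in\cQ\}.
\]
When all labels are equal, Alice in effect outputs one bit. Tsirelson's theorem~\cite{Tsirelson} then identifies $\gB$ with the approximate $\gamma_2$ norm of the matrix $C$, as used in~\cite{ENU}. In general, Alice must produce all the parities $a_y\cdot x$ from one measurement.

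\subsection{Lower Bound}

For a channel $\cA$, consider the blocks of its Choi operator,
\begin{equation}\label{eq:blocks}
J_z(u,w)\coloneqq\cA(\kb zz\otimes\kb uw).
\end{equation}
Complete positivity says that they form a positive block matrix for each $z$. Privacy says that the diagonal blocks have a common upper bound. These two properties are enough to produce a strategy.

\begin{lemma}[From Mechanisms to Strategies]\label{lem:extract}
Let $\sigma$ be a state on $\mathbb C^D$. For each $z$, let $J_z(u,w)$ be operators with $\sum_{u,w}\kb uw\otimes J_z(u,w)\ge0$ and $J_z(u,u)\le\sigma$ for all $u$. Let $B_{y,u}=B_{y,u+a_y}$ be Hermitian. Then
\begin{equation}\label{eq:R}
R(z,y)\coloneqq\frac1N\sum_{u\in V}\Tr[B_{y,u}J_z(u,u+a_y)]
\end{equation}
is the correlation of a strategy $(\sigma',\sigma_{x|z},B_y)$ of dimension $ND$ with
\[
\|B_y\|=\max_u\|B_{y,u}\|,\qquad\Tr[\sigma'B_y^2]=\frac1N\sum_u\Tr[\sigma B_{y,u}^2].
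\]
\end{lemma}

\begin{proof}
Put $\sigma'=(I/N)\otimes\sigma$ and
\[
\sigma_{x|z}=\frac1{N^2}\sum_{u,w}(-1)^{x\cdot(u+w)}\kb uw\otimes J_z(u,w),
\qquad
B_y=\sum_u\kb{u+a_y}u\otimes B_{y,u}.
\]
Each $\sigma_{x|z}$ is a unitary conjugate of a positive operator. By orthogonality of characters, for every $a\in V$,
\[
\sum_x(-1)^{a\cdot x}\sigma_{x|z}=\frac1N\sum_u\kb u{u+a}\otimes J_z(u,u+a).
\]
Taking $a=0$ gives $\sum_x\sigma_{x|z}\le\sigma'$. Taking $a=a_y$ and pairing with $B_y$ gives~\eqref{eq:R}. The symmetry of the $B_{y,u}$ makes $B_y$ Hermitian, with $B_y^2=\sum_u\kb uu\otimes B_{y,u}^2$.
\end{proof}

For the blocks~\eqref{eq:blocks}, the same symmetry lets us rewrite~\eqref{eq:R} as
\begin{equation}\label{eq:Rsym}
R(z,y)=\frac1N\sum_u\Tr[B_{y,u}\,\cA(\Delta_{z,y,u})],\qquad\Delta_{z,y,u}\coloneqq\tfrac12\kb zz\otimes W_{u,u+a_y}.
\end{equation}

\subsection{Upper Bound}

For the converse we need a private channel that preserves every coherence $W_{u,w}$ with a loss independent of $N$. We use a fermionic version of the unary encoding behind RAPPOR~\cite{RAPPOR}. Related constructions are the approximately randomizing maps of~\cite{HLSW} and the Grassmann channels of~\cite{BJJ}.

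\begin{lemma}\label{lem:fermion}
There are a channel $\cF$ from $\mathbb C^V$ to $N$ qubits and Hermitian operators $H_{u,w}$ with $\|H_{u,w}\|\le1$ such that, for all states $\rho$ and all $u\ne w$,
\[
(1-t)2^{-N}I\le\cF(\rho)\le(1+t)2^{-N}I,\qquad\cF^\dagger(H_{u,w})=\tfrac t2W_{u,w}.
\]
\end{lemma}

\begin{proof}
Let $(f_u)_{u\in V}$ be fermionic annihilation operators on $N$ qubits, so that $\{f_u,f_w\}=0$ and $\{f_u,f_w^\dagger\}=\delta_{uw}I$. Define
\[
\Gamma(X)=\sum_{u,w}\langle u|X|w\rangle f_u^\dagger f_w,\qquad
\cF(X)=2^{-N}\big((1-t)\Tr[X]\,I+2t\,\Gamma(X)\big).
\]
The Choi operator of $\Gamma$ is $L^\dagger L$ with $L=\sum_w\langle w|\otimes f_w$, and $\Tr\Gamma(X)=2^{N-1}\Tr X$. Hence $\cF$ is a channel.

For a unit vector $\psi$ we have $\Gamma(\kb\psi\psi)=f^\dagger f$, where $f=\sum_w\overline{\psi_w}f_w$ satisfies $f^\dagger f+ff^\dagger=I$. Therefore $0\le\Gamma(\rho)\le I$ for every state, which gives the two operator bounds.

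Put $H_{u,w}=\Gamma(W_{u,w})$. It is traceless, and it has norm at most one because $W_{u,w}$ is a difference of two states. For $u\ne w$, the number $2^{-N}\Tr[f_u^\dagger f_wf_{u'}^\dagger f_{w'}]$ equals $1/4$ if $(u',w')=(w,u)$ and vanishes otherwise. Thus $\Tr[H_{u,w}\cF(X)]=\frac t2\Tr[W_{u,w}X]$.
\end{proof}

Given a strategy with $\sum_x\sigma_{x|z}=\sigma$, each user runs the following mechanism.
\begin{enumerate}
\item Measure the attribute, obtaining $z$.
\item Prepare both halves of the strategy's entangled state and perform Alice's measurement for $z$, obtaining $x$.
\item Apply $U_x=\sum_u(-1)^{x\cdot u}\kb uu$ to the quantum register, followed by $\cF$.
\item Release the result together with Bob's half of the state, and discard everything else.
\end{enumerate}
No entanglement is shared in advance. The resulting channel is
\begin{equation}\label{eq:mechanism}
\cA(X)=\sum_{z,x}\sigma_{x|z}\otimes\cF\big(U_x\langle z|X|z\rangle U_x\big).
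\end{equation}

\begin{lemma}[From Strategies to Mechanisms]\label{lem:mechanism}
The channel~\eqref{eq:mechanism} is $\varepsilon$-QLDP. If $R$ is the correlation of the strategy, then
\[
\cA^\dagger(B_y\otimes H_{u,u+a_y})=\frac t2\sum_zR(z,y)\,\kb zz\otimes W_{u,u+a_y}.
\]
\end{lemma}

\begin{proof}
Let $\rho$ be a state and put $p_z=\Tr\langle z|\rho|z\rangle$. By Lemma~\ref{lem:fermion}, the second factor in each term of~\eqref{eq:mechanism} lies between $(1-t)p_z2^{-N}I$ and $(1+t)p_z2^{-N}I$. Summing over $x$ and then over $z$ gives~\eqref{eq:sandwich} for the state $\sigma\otimes2^{-N}I$. The identity follows from Lemma~\ref{lem:fermion} and $U_xW_{u,u+a}U_x=(-1)^{a\cdot x}W_{u,u+a}$.
\end{proof}

\subsection{Optimality}

\begin{theorem}[Bell Characterization]\label{thm:bell}
For all labels, every $C\in[-1,1]^{\cZ\times\cY}$, and every $\varepsilon>0$,
\[
e^{-2\varepsilon}\,\gB(C,\beta)^2\le v_\varepsilon(\cO_C,\beta)\le\frac4{t^2}\,\gB(C,\beta)^2 .
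\]
In particular, for fixed $\varepsilon$ and $\eta$, and with $M=N|\cY|$,
\[
\Omega\!\left(\frac{\gB(C,\beta)^2}{\beta^2}\right)\le n^*(\cO_C,\beta,\eta,\varepsilon)\le O\!\left(\Big(1+\frac{\gB(C,\beta/2)^2}{\beta^2}\Big)\ln^2\frac{2M}\beta\right).
\]
\end{theorem}

\begin{proof}
Suppose that $\|C-gR\|_{\max}\le\beta$ with $R\in\cQ$. Use the channel~\eqref{eq:mechanism} and the estimators $(2g/t)B_y\otimes H_{u,u+a_y}$. They are feasible in Definition~\ref{def:v} by Lemma~\ref{lem:mechanism}. The first marginal of $\sigma_\cA$ is $\sigma$, so their second moments are at most $4g^2/t^2$.

Conversely, let $\cA$ and $B_{y,u}$ be feasible, with second moments at most $v$, where $v>0$. Since $O_{y,u}=O_{y,u+a_y}$, we may take $B_{y,u}=B_{y,u+a_y}$. The operator $\Delta_{z,y,u}$ is traceless, has trace norm one, and satisfies $\Tr[O_{y,u}\Delta_{z,y,u}]=C(z,y)$. Hence
\[
\big|C(z,y)-\Tr[B_{y,u}\,\cA(\Delta_{z,y,u})]\big|\le\beta.
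\]
Averaging over $u$ gives $\|C-R\|_{\max}\le\beta$ for the matrix~\eqref{eq:Rsym}. Privacy gives $e^{-\varepsilon}J_z(u,u)\le\sigma_\cA$. Lemma~\ref{lem:extract}, applied to $e^{-\varepsilon}J_z$ and $B_{y,u}/\sqrt v$, shows that $R\in e^\varepsilon\sqrt v\,\cQ$. The bounds on $n^*$ follow from Proposition~\ref{prop:single}.
\end{proof}

We also need a lower bound that keeps track of the message size. It tolerates $\delta>0$ and allows different users to apply different channels.

\begin{proposition}\label{prop:robust}
Let $\cG$ be a parity game, and let $C\in[-1,1]^{\cZ\times\cY}$ satisfy $\E_\pi[cC]\ge\beta+\lambda$ with $\lambda>0$. Suppose that $n$ users apply $(\varepsilon,\delta)$-QLDP channels $\cA_1,\dots,\cA_n$, fixed in advance and of output dimension at most $D$. If for every input state the analyzer estimates all of $\cO_C$ within $\beta$ with probability at least $1-\eta$, then
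\[
n\ge\frac{\lambda(1-2\eta)}{e^\varepsilon\,\omega_{ND}(\cG)+2\sqrt{2\delta}}.
\]
\end{proposition}

The proof applies Lemma~\ref{lem:extract} to optimal tests between pairs of states built from $\pi$ and $c$. See Appendix~\ref{app:robust}.

\section{Undecidability of Efficient Private Estimation}

\subsection{Hard Parity Games}

A \emph{three-variable linear system game} $G$ is given by a rational distribution on equations $e=(j_1,j_2,j_3;b)$, where the $j_p$ are variables and $b\in\{\pm1\}$. Alice receives $e$ and returns three signs with product $b$. Bob receives $j_p$ for a uniformly random $p$ and returns one sign. They win if it equals Alice's $p$-th sign. We use two known results.

\begin{fact}[\cite{LIN1}; see also \cite{LIN2}]\label{fact:lin}
There are a constant $s<1$ and a computable map from Turing machines $\mathsf T$ to three-variable linear system games $G_{\mathsf T}$ such that $\val(G_{\mathsf T})=1$ if $\mathsf T$ halts, and $\val(G_{\mathsf T})\le s$ otherwise.
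\end{fact}

\begin{fact}[{\cite[Theorem~1.1]{DSV}}]\label{fact:dsv}
There are universal constants $c_1,c_2>0$ with the following property. Let $G$ be a game in which, for every pair of questions, each answer of Alice is accepted with at most one answer of Bob. Then its $k$-fold parallel repetition satisfies $\val(G^{\otimes k})\le\big(1-c_1(1-\val(G))^{c_2}\big)^{k/2}$.
\end{fact}

In a parity game, Bob knows which parity of Alice's answer he must predict. In a linear system game, he does not know the position of his variable in her equation. The next lemma reveals the position to him and adds equations that force him to ignore it.

\begin{lemma}\label{lem:position}
From a three-variable linear system game $G$ one can compute a parity game $\cG$ with $r=2$ such that, for a universal constant $K_1$,
\[
\val(\cG)\ge\val(G)\qquad\text{and}\qquad1-\val(G)\le K_1\sqrt{1-\val(\cG)} .
\]
\end{lemma}

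To amplify the gap, we define a parity game $\cG_k$. Draw $k$ independent question pairs $(z_i,y_i)$ of $\cG$, and replace each $y_i$ by a blank symbol $\bot$ independently with probability $1/2$. Alice receives all the $z_i$ and answers in $\mathbb F_2\times(\mathbb F_2^2)^k$. Bob receives the resulting string $y$. With $a_\bot=0$ and $c(z_i,\bot)=1$, the label and sign are
\[
a_y=(1,a_{y_1},\dots,a_{y_k}),\qquad c(z,y)=\prod_ic(z_i,y_i).
\]
The leading coordinate only serves to keep the labels nonzero.

\begin{lemma}\label{lem:repeat}
$\val(\cG)^k\le\omega(\cG_k)\le\sqrt{\val(\cG^{\otimes k})}$.
\end{lemma}

The two lemmas are proved in Appendices~\ref{app:position} and~\ref{app:repeat}. Parity games satisfy the hypothesis of Fact~\ref{fact:dsv}. Starting from $G_{\mathsf T}$, we therefore obtain a universal rational constant $\kappa>0$ such that, for all $k$,
\begin{equation}\label{eq:gap}
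\omega(\cG_k)=1\ \text{ if $\mathsf T$ halts},\qquad\omega(\cG_k)\le2^{-\kappa k}\ \text{ otherwise}.
\end{equation}

\subsection{Sample Complexity}

Call a family an \emph{$m$-qubit instance} if it consists of at most $2^m$ observables on $m$ qubits, given as matrices with rational entries.

\begin{theorem}[Undecidability]\label{thm:main}
Fix $\varepsilon>0$, $\beta\in(0,1/2]$, $\eta\in(0,1/2)$, and $\alpha\in(0,1)$. There are a constant $K$ and an algorithm that, given a Turing machine $\mathsf T$ and an integer $m_0$, outputs an integer $m\ge m_0$ and a finite list of $m$-qubit instances such that the following holds.
\begin{enumerate}
\item If $\mathsf T$ halts, some instance in the list has $n^*(\cO,\beta,\eta,\varepsilon)\le Km^2$.
\item If $\mathsf T$ does not halt, every instance in the list satisfies, for every $\delta\in[0,1]$,
\begin{equation}\label{eq:no}
n^*(\cO,\beta,\eta,\varepsilon,\delta)\ge\min\Big\{2^{m^{1-\alpha}},\ \frac{1-2\eta}{23\sqrt\delta}\Big\},
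\end{equation}
where the second term is infinite for $\delta=0$.
\end{enumerate}
Consequently, no algorithm distinguishes $n^*(\cO)\le Km^2$ from $n^*(\cO)\ge2^{m^{1-\alpha}}$ for all sufficiently large $m$, and no algorithm approximates $n^*(\cO)$ within a factor $2^{m^{1-\alpha}}$.
\end{theorem}

\begin{proof}
Compute $\cG$ from $G_{\mathsf T}$, and let $\cZ_0$ and $\cY_0$ be its question sets. By adding questions of probability zero, arrange that $|\cZ_0|$ is a power of two larger than $|\cY_0|$. The families~\eqref{eq:family} associated with $\cG_k$ then act on
\[
m=k(\log_2|\cZ_0|+2)+1
\]
qubits and have at most $2^m$ members. Since $m$ is linear in $k$, we can compute a $k$ with $m\ge m_0$ and
\begin{equation}\label{eq:k}
\frac{1-2\eta}{24e^\varepsilon}\,2^{\kappa k}\ge2^{m^{1-\alpha}}.
\end{equation}
Rational bounds on the fixed parameters suffice for this step.

Fix an integer $q\ge2/\beta$. The list consists of all families $\cO_C$ for which the entries of $C$ are multiples of $1/q$ in $[-1,1]$ and $\E_\pi[cC]\ge3/4$, where $\pi$ and $c$ belong to $\cG_k$. We enumerate these matrices because the game does not prescribe the correlation on question pairs that are never asked.

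If $\mathsf T$ halts, then by~\eqref{eq:gap} some bounded strategy has a correlation $R$ with $\E_\pi[cR]\ge7/8$. Round its entries to the nearest multiples of $1/q$, obtaining $C$. The rounding error is at most $\beta/4\le1/8$. Hence $\cO_C$ is in the list and $\gB(C,\beta/2)\le1$. Theorem~\ref{thm:bell} gives the first statement.

For the second statement, apply Proposition~\ref{prop:robust} with $\lambda=1/4$ to any instance in the list. Whenever $\omega_{ND}(\cG_k)\le3\cdot2^{-\kappa k}$, a protocol with output dimension at most $D$ has
\begin{equation}\label{eq:final}
n\ge\frac{1-2\eta}{4\big(3e^\varepsilon2^{-\kappa k}+2\sqrt{2\delta}\big)}\ge\min\Big\{2^{m^{1-\alpha}},\ \frac{1-2\eta}{23\sqrt\delta}\Big\},
\end{equation}
where we used~\eqref{eq:k}. If $\mathsf T$ does not halt, this applies to every $D$ by~\eqref{eq:gap}.

Suppose now that a distinguishing algorithm exists. Take $m_0$ large, and run the algorithm on all instances of the list in parallel. If $\mathsf T$ halts, some run reports that its instance is easy. If not, every run terminates and reports that its instance is hard. This decides the halting problem, a contradiction. Finally, an approximation within $2^{m^{1-\alpha}}$ would distinguish $Km^2$ from $2^{m^{1-\alpha/2}}$ for large $m$, contradicting the result for $\alpha/2$.
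\end{proof}

Some dependence on $\delta$ in~\eqref{eq:no} is necessary. Forwarding the state with probability $\delta$ and erasing it otherwise is $(0,\delta)$-QLDP, so Fact~\ref{fact:shadow} gives $n^*=O(m^2/\delta)$ for every instance.

The theorem also limits lower bound techniques. For any sound, effectively axiomatized proof system, there are instances with arbitrarily large $m$ that need $2^{m^{1-\alpha}}$ copies, but for which the system cannot prove $n^*>Km^2$. Otherwise a search for proofs would enumerate the non-halting machines.

\begin{remark}[Imperfect Completeness]\label{rem:TV}
Taller and Vidick~\cite{TV} proved Fact~\ref{fact:lin} with $\val(G_{\mathsf T})\ge1-\xi$ in the halting case, for one constant $s<1$ and every sufficiently small $\xi>0$. This already rules out approximation within $2^{m^{1-\alpha}}$ if $\beta$ is part of the input. Put $\theta=(1-\xi)^k$ and $\beta=\theta/4$, and list the matrices with $\E_\pi[cC]\ge\theta/2$. The proof above gives an instance with $n^*=O(m^2/\theta^2)$ if $\mathsf T$ halts, and $n^*=\Omega(\theta\,2^{\kappa k})$ for all instances otherwise. For small fixed $\xi$, the ratio grows exponentially in $k$.
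\end{remark}

\subsection{Communication Cost}

The two protocols of~\cite{NBL} send $O(m)$ and $O(m^2)$ bits per user. No computable bound on the message length is compatible with near-optimal sample complexity for all families.

\begin{theorem}\label{thm:comm}
Fix the parameters and the constant $K$ of Theorem~\ref{thm:main}, and let $f\colon\mathbb N\to\mathbb N$ be computable. For infinitely many $m$, there is an $m$-qubit instance with $n^*(\cO,\beta,\eta,\varepsilon)\le Km^2$ for which every non-interactive $\varepsilon$-QLDP protocol with messages of at most $f(m)$ qubits needs at least $2^{m^{1-\alpha}}$ users.
\end{theorem}

\begin{proof}
Fix $m_0$. Given $\mathsf T$, compute $\cG_k$ and $m\ge m_0$ as in the previous proof, and put $D=2^{f(m)}$. The number $\omega_{ND}(\cG_k)$ is the maximum of a rational polynomial over a compact semialgebraic set defined over the rationals. It can therefore be computed within $2^{-\kappa k}$.

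For a non-halting machine this number is at most $2^{-\kappa k}$. If it exceeded $3\cdot2^{-\kappa k}$ for every halting machine, we could decide halting. Hence some halting machine has $\omega_{ND}(\cG_k)\le3\cdot2^{-\kappa k}$. Its list contains an instance with $n^*\le Km^2$, and~\eqref{eq:final} gives the lower bound for that instance. Since $m_0$ was arbitrary, the claim follows.
\end{proof}

Table~\ref{tab:summary} collects the results.

\begin{table}[h]
\centering
\caption{Non-interactive $\varepsilon$-QLDP estimation at fixed $\beta\le1/2$ and $\eta$. The first three rows omit the losses in Proposition~\ref{prop:single}.}
\label{tab:summary}
\begin{tabular}{|l|l|l|}
\hline
Observables & Privacy & Sample complexity\\
\hline
Arbitrary & $\varepsilon\le2/\sqrt d$ & $\gamma_2^2/\varepsilon^2$, computable\\
Pauli operators & fixed $\varepsilon$ & between $1/\lambda^*$ and $1/(\lambda^*)^2$, with $\lambda^*$ computable\\
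Families~\eqref{eq:family} & fixed $\varepsilon$ & $\gB^2$\\
Arbitrary, and already~\eqref{eq:family} & fixed $\varepsilon$ & $O(m^2)$ versus $2^{m^{1-\alpha}}$ is undecidable\\
\hline
\end{tabular}
\end{table}

\section{Conclusion and Future Work}

At very high privacy, the cost of estimating a family of observables is a question of Hilbert space geometry, as it is for classical queries. At fixed $\varepsilon$, the design of a non-interactive mechanism contains the design of entangled strategies. For general families there is then no computable characterization of the sample complexity, even up to a polynomial, and no computable bound on the messages needed to approach it. Matching bounds must therefore use the structure of the observables, as Theorem~\ref{thm:pauli} does, or restrict the mechanisms.

Several questions remain. Our lower bounds do not cover interactive protocols, in which the analyzer could first learn which observable matters and then adapt the mechanism. The dependence on $\varepsilon$ in Theorem~\ref{thm:bell} is not tight as $\varepsilon\to0$, and we do not know where between $d^{-1/2}$ and a constant the formula of Theorem~\ref{thm:high} first fails. The instances in Theorem~\ref{thm:comm} are not explicit, and we make no claim that our mechanisms or measurements are computationally efficient. It would also be of interest to close the quadratic gap for Pauli observables.

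\appendix

\subsection{Proof of Proposition~\ref{prop:single}}\label{app:single}

For a full-rank state $\sigma$ and a Hermitian operator $X$, define
\[
\|X\|_\sigma\coloneqq\max\{\Tr[BX]:\ B=B^\dagger,\ \Tr[\sigma B^2]\le1\}.
\]
We first show that, for states $\tau,\tau'$ with $\tau'$ of full rank,
\begin{equation}\label{eq:fid}
F(\tau,\tau')\ge\exp\big(-\|\tau-\tau'\|_{\tau'}^2\big).
\end{equation}
Choose a measurement $\{E_k\}$ with nonzero elements whose outcome distributions $p$ and $p'$ have the same fidelity as $\tau$ and $\tau'$~\cite{FC}. Let $\chi^2=\sum_k(p_k-p_k')^2/p_k'$. Monotonicity of the R\'enyi divergence in its order gives $F(p,p')\ge1/(1+\chi^2)\ge e^{-\chi^2}$. The operator $B=\sum_k(p_k/p'_k-1)E_k$ has $\Tr[B(\tau-\tau')]=\chi^2$, and the Kadison--Schwarz inequality gives $\Tr[\tau'B^2]\le\chi^2$. Thus $\chi^2\le\|\tau-\tau'\|_{\tau'}^2$, which proves~\eqref{eq:fid}.

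\medskip
\noindent\textbf{Lower bound.} Suppose that $\cA$ succeeds with $n$ copies. Put $\sigma=\sigma_\cA$, $\ell=\ln\frac1{4\eta(1-\eta)}$, and $\varrho=\sqrt{\ell/(ne^\varepsilon)}$, and fix $i$.

If $\Tr[O_i(\rho-\rho')]>2\beta$, then thresholding $\hat o_i$ distinguishes $\cA(\rho)^{\otimes n}$ from $\cA(\rho')^{\otimes n}$ with both errors at most $\eta$. Their trace distance is at least $1-2\eta$, so $F(\cA(\rho),\cA(\rho'))^n\le e^{-\ell}$. Since $\sigma\le e^\varepsilon\cA(\rho')$, we have $\|\cdot\|_{\cA(\rho')}^2\le e^\varepsilon\|\cdot\|_\sigma^2$. By~\eqref{eq:fid},
\begin{equation}\label{eq:modulus}
\Tr[O_i(\rho-\rho')]>2\beta\quad\Longrightarrow\quad\|\cA(\rho-\rho')\|_\sigma\ge\varrho.
\end{equation}

Let $\Delta\ne0$ be traceless and Hermitian, and put $h=\frac12\|\Delta\|_1+\|\cA(\Delta)\|_\sigma/\varrho$. Then $\Delta/h$ has trace norm at most two, so it is a difference of two states. Also $\|\cA(\Delta/h)\|_\sigma<\varrho$. By~\eqref{eq:modulus},
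\[
\Tr[O_i\Delta]\le2\beta h=\beta\|\Delta\|_1+\frac{2\beta}\varrho\|\cA(\Delta)\|_\sigma.
\]
The right-hand side is the support function of the compact convex set
\[
\{E+\cA^\dagger(B):\ E,B\text{ Hermitian},\ \|E\|\le\beta,\ \Tr[\sigma B^2]\le4\beta^2/\varrho^2\}.
\]
By the separating hyperplane theorem, $O_i$ belongs to this set up to a multiple of $I$. Therefore $v_\varepsilon(\cO,\beta)\le4\beta^2ne^\varepsilon/\ell$.

\medskip
\noindent\textbf{Upper bound.} Choose $\cA$, $B_i$, and $s_i$ that are feasible at accuracy $\beta/2$, with second moments at most $v=v_\varepsilon(\cO,\beta/2)+e^{-\varepsilon}\beta^2$. Measuring $B_i+s_iI$ on $\cA(\rho)$ gives a random variable of variance at most $e^\varepsilon v$, whose mean $\mu_i$ is within $\beta/2$ of $\Tr[O_i\rho]$. By Chebyshev's inequality, its average over a block of $\lceil160e^\varepsilon v/\beta^2\rceil$ copies is within $\beta/4$ of $\mu_i$ with probability at least $9/10$.

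For each $\theta\in\frac\beta4\mathbb Z\cap[-3,3]$, let $\Pi_{i,\theta}$ be the projection, acting on one block, onto the event that this average is at least $\theta$. Its expectation is at least $9/10$ if $\theta\le\mu_i-\beta/4$, and at most $1/10$ if $\theta>\mu_i+\beta/4$. There are $O(M/\beta)$ such projections. By Fact~\ref{fact:shadow}, $O(\ln^2\frac{2M}{\beta\eta})$ blocks suffice to estimate all their expectations within $1/4$, with probability at least $1-\eta$.

Let $\hat o_i$ be the largest $\theta$ for which the estimate of $\Pi_{i,\theta}$ exceeds $1/2$. When all estimates are accurate, $\mu_i-\beta/2\le\hat o_i\le\mu_i+\beta/4$, and so $|\hat o_i-\Tr[O_i\rho]|\le\beta$. \qed

\subsection{Proof of Theorem~\ref{thm:high}}\label{app:high}

\noindent\textbf{Lower bound.} Let $\cA$, $B_i$, and $s_i$ be feasible, and put $\sigma=\sigma_\cA$ and $L=e^\varepsilon-e^{-\varepsilon}$. If $\Delta$ is a difference of two states, then $-L\sigma\le\cA(\Delta)\le L\sigma$. For Hermitian $B$ this gives $\Tr[B\cA(\Delta)]\le L\Tr[\sigma|B|]\le L\sqrt{\Tr[\sigma B^2]}$, so $\|\cA(\Delta)\|_\sigma\le L$.

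Let $(Y_j)$ be an orthonormal basis of the Hermitian operators for the inner product $\operatorname{Re}\Tr[\sigma YY']$, and put $A_j=\cA^\dagger(Y_j)/L$. Then
\[
\sum_j(\Tr[A_j\Delta])^2=\|\cA(\Delta)\|_\sigma^2/L^2\le1.
\]
Expanding $LB_i=\sum_jh_{ij}Y_j$ gives a solution of~\eqref{eq:gamma2} with $\|h_i\|_2^2=L^2\Tr[\sigma B_i^2]$.

\medskip
\noindent\textbf{Upper bound.} Take a solution of~\eqref{eq:gamma2}. By adjusting the $s_i$, we may assume that the $A_j$ are traceless. Choosing $\rho'=I/d$ then gives $\sum_j(\Tr[A_j\rho])^2\le1$ for every state.

For orthonormal vectors $\psi$ and $\phi$, both $\kb\psi\phi+\kb\phi\psi$ and $i\kb\psi\phi-i\kb\phi\psi$ are differences of two states. Hence $\sum_j|\langle\phi|A_j|\psi\rangle|^2\le1/2$. Completing $\psi$ to an orthonormal basis shows that $\|\sum_jA_j^2\|\le1+(d-1)/2\le d$.

Let $S_1,\dots,S_J$ be independent $D\times D$ matrices from the Gaussian unitary ensemble, normalized so that $\E\Tr[S_j^2]=D$. As $D\to\infty$, they converge strongly, almost surely, to a free semicircular family~\cite{HT}. In particular, for fixed Hermitian matrices $X_j$,
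\[
\limsup_{D\to\infty}\Big\|\sum_jX_j\otimes S_j\Big\|\le2\Big\|\sum_jX_j^2\Big\|^{1/2}.
\]
Apply this to $X_j=A_j^{T}$, and to scalar coefficients from a fine net of the unit sphere of $\mathbb R^J$. Subtracting the traces and orthonormalizing changes each $S_j$ by $o(1)$ in norm. For some $D$, we therefore obtain traceless Hermitian matrices with
\[
\frac1D\Tr[S_jS_l]=\delta_{jl},\qquad
\Big\|\sum_jx_jS_j\Big\|\le3\|x\|_2\ \ (x\in\mathbb R^J),\qquad
\Big\|\sum_jA_j^{T}\otimes S_j\Big\|\le3\sqrt d.
\]
Define the trace-preserving map
\[
\cA(X)=\frac1D\Big(\Tr[X]\,I+\frac t3\sum_j\Tr[A_jX]\,S_j\Big).
\]
Its Choi operator is $\frac1D(I+\frac t3\sum_jA_j^{T}\otimes S_j)$, which is positive because $t\le\varepsilon/2\le1/\sqrt d$. The channel satisfies~\eqref{eq:sandwich} with $\sigma=\sigma_\cA=I/D$. Finally, $B_i=\frac3t\sum_jh_{ij}S_j$ has $\cA^\dagger(B_i)=\sum_jh_{ij}A_j$ and $\Tr[\sigma_\cA B_i^2]=9\|h_i\|_2^2/t^2$. \qed

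\subsection{Proof of Theorem~\ref{thm:pauli}}\label{app:pauli}

Let $\Lambda$ attain $\lambda^*(\cO)$. The Pauli channel $\cA(X)=t\Lambda(X)+(1-t)\Tr[X]I/d$ satisfies~\eqref{eq:sandwich} with $\sigma=I/d$. The estimators $B_P=P/(t\lambda_P)$ satisfy $\cA^\dagger(B_P)=P$, which gives the upper bound.

For the lower bound, let $\cA$ and $(B_P)_{P\in\cO}$ be feasible, with second moments at most $v$, and put $\sigma=\sigma_\cA$. The map
\[
\Lambda_0(X)=\frac1d\,\cA^\dagger\big(\sigma^{-1/2}\cA(X)\sigma^{-1/2}\big)
\]
is a channel, and $\cA(\rho)\le e^\varepsilon\sigma$ implies $\Lambda_0(\rho)\le e^\varepsilon I/d$. Its Pauli twirl $\Lambda_1$ obeys the same bound and has eigenvalues
\[
\lambda_P=\frac1d\Tr[P\Lambda_0(P)]=\Tr[X_P\sigma^{-1/2}X_P\sigma^{-1/2}],\qquad X_P\coloneqq\cA(P/d).
\]
Since $P/d$ is traceless with trace norm one, feasibility gives $\Tr[B_PX_P]\ge1-\beta$. Two applications of the Cauchy--Schwarz inequality yield
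\[
(1-\beta)^2\le\lambda_P\Tr[\sigma^{1/2}B_P\sigma^{1/2}B_P]\le\lambda_P\Tr[\sigma B_P^2]\le\lambda_Pv.
\]
The channel $e^{-\varepsilon}\Lambda_1(X)+(1-e^{-\varepsilon})\Tr[X]I/d$ is feasible for $\lambda^*(\cO)$. Therefore $\lambda^*(\cO)\ge e^{-\varepsilon}(1-\beta)^2/v$. \qed

\subsection{Proof of Proposition~\ref{prop:robust}}\label{app:robust}

For $y$ of positive probability, $u\in V$, and $w=u+a_y$, define the states
\[
\rho^\pm_{y,u}=\sum_z\pi(z|y)\,\kb zz\otimes\tfrac12\big(\kb uu+\kb ww\pm c(z,y)W_{u,w}\big).
\]
Then $\Tr[O_{y,u}\rho^\pm_{y,u}]=\pm\mu_y$, where $\mu_y=\sum_z\pi(z|y)c(z,y)C(z,y)\le1$. Since $\E_y\mu_y\ge\beta+\lambda$, we have $\mu_y>\beta$ with probability at least $\lambda$.

For such $y$, the sign of the estimate of $O_{y,u}$ distinguishes the two states with error at most $\eta$. Subadditivity of the trace distance gives $\sum_jT(\cA_j(\rho^+_{y,u}),\cA_j(\rho^-_{y,u}))\ge1-2\eta$. Averaging over $y$ and uniform $u$, we find one channel $\cA=\cA_j$ with
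\[
\E_{y,u}\,T\big(\cA(\rho^+_{y,u}),\cA(\rho^-_{y,u})\big)\ge\frac{\lambda(1-2\eta)}n.
\]
Let $B_{y,u}=B_{y,u+a_y}$ be the sign of the operator $\cA(\rho^+_{y,u}-\rho^-_{y,u})$. The left-hand side then equals $\E_\pi[cR]$ for the matrix~\eqref{eq:Rsym}. It remains to show that
\begin{equation}\label{eq:goal}
\E_\pi[cR]\le e^\varepsilon\omega_{ND}(\cG)+2\sqrt{2\delta}.
\end{equation}

We use the smoothing operator of Datta and Renner~\cite{DR}. Fix $z$, and factor the blocks~\eqref{eq:blocks} as $J_z(u,w)=L_uL_w^\dagger$, so that $\|L_u\|_2=1$. Put
\[
S=e^\varepsilon\sigma_\cA,\qquad E_u=(J_z(u,u)-S)_+,\qquad G_u=S^{1/2}(S+E_u)^{-1/2}.
\]
Privacy gives $\Tr E_u\le\delta$. Also $\|G_u\|\le1$, and $J_z(u,u)\le S+E_u$ implies $G_uJ_z(u,u)G_u^\dagger\le S$. With $\bar G_u=(G_u+G_u^\dagger)/2\le I$, we have
\begin{align*}
\tfrac12\|L_u-G_uL_u\|_2^2&\le\Tr[(I-\bar G_u)J_z(u,u)]\le\Tr[(I-\bar G_u)(S+E_u)]\\
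&=\Tr S+\Tr E_u-\Tr[S^{1/2}(S+E_u)^{1/2}]\le\delta,
\end{align*}
where the last step uses operator monotonicity of the square root.

The blocks $J'_z(u,w)=G_uL_uL_w^\dagger G_w^\dagger$ form a positive block matrix with $J'_z(u,u)\le e^\varepsilon\sigma_\cA$. By H\"older's inequality, $\|J'_z(u,w)-J_z(u,w)\|_1\le2\sqrt{2\delta}$. Let $R'$ be the matrix~\eqref{eq:R} formed from $J'_z$. Then $\|R-R'\|_{\max}\le2\sqrt{2\delta}$. By Lemma~\ref{lem:extract}, $e^{-\varepsilon}R'$ is the correlation of a bounded strategy of dimension at most $ND$. This proves~\eqref{eq:goal}. \qed

\subsection{Proof of Lemma~\ref{lem:position}}\label{app:position}

\noindent\textbf{The game.} Add a new variable $o$. Draw an equation $e$ and one of its variables $j$ as in $G$. Alice's question $z$ is one of the four equations
\begin{equation}\label{eq:four}
e,\qquad(j,j,o;+1),\qquad(j,o,j;+1),\qquad(o,o,o;+1),
\end{equation}
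each with probability $1/4$. Draw $p\in\{1,2,3\}$ uniformly. Bob's question $y$ consists of $p$ and the variable in position $p$ of $z$. Its label is $(1,0)$, $(0,1)$, or $(1,1)$ for $p=1,2,3$, respectively. The sign $c(z,y)$ is the right-hand side of $z$ if $p=3$, and is $+1$ otherwise.

Through the signs $c(z,y)(-1)^{a_y\cdot x}$, Alice's answers $x\in\mathbb F_2^2$ correspond bijectively to the triples of signs whose product is the right-hand side of $z$. We describe her answers by these triples. Two positions that carry the same variable may receive different signs.

\medskip
\noindent\textbf{First inequality.} Take a strategy for $G$. Bob answers $+1$ for $o$, and otherwise follows the strategy and ignores $p$. Alice follows the strategy on $e$ and answers $(+1,+1,+1)$ on the last equation of~\eqref{eq:four}. On the other two, she samples an equation and a position from their conditional distribution given $j$, and obtains a sign for $j$ from the strategy. She uses it for both copies of $j$ and assigns $+1$ to $o$. Questions about $o$ are always won. Conditioned on any other combination of equation type and position, the players win with the same probability as in $G$.

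\medskip
\noindent\textbf{Second inequality.} We use the standard passage from nearly perfect strategies to approximate operator relations, as in~\cite{SV}. Consider a strategy for $\cG$ with bias $1-\nu$. By dilation, we may assume that it uses a pure state $\psi$ and projective measurements. Let $A^z_1,A^z_2,A^z_3$ be Alice's commuting $\pm1$-valued observables, whose product is the right-hand side of $z$. Let $B_{j,p}$ be Bob's $\pm1$-valued observables. For $z=(j_1,j_2,j_3;b)$, put
\[
\zeta(z)=\sum_p\|A^z_p\psi-B_{j_p,p}\psi\|_2.
\]
The mean square of a summand, over $z$ and $p$, is $2\nu$. Hence $\E_z\zeta(z)\le3\sqrt{2\nu}$.

Fix an equation $e$ of $G$ and a position $p$, and let $j$ be the variable in that position. Let $\zeta$ be the sum of $\zeta(z)$ over the four equations~\eqref{eq:four}, so that $\E_{e,p}\,\zeta\le12\sqrt{2\nu}$. We write $\approx$ for equality of vectors up to $O(\zeta)$, with universal constants. Put $Y_l=B_{o,l}$ for $l=1,2,3$, and $Y_0=I$.

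Each of the six operators $B_{j,l}$ and $Y_l$ acts on $\psi$ approximately as one of Alice's observables. Since the two players' operators commute, a word of bounded length in these six operators acts on $\psi$ approximately as the reversed word in Alice's observables. This has two consequences.
\begin{enumerate}
\item In each of the triples $(B_{j,1},B_{j,2},Y_3)$, $(B_{j,1},Y_2,B_{j,3})$, and $(Y_1,Y_2,Y_3)$, the product of any two members, in either order, acts on $\psi$ approximately as the third.
\item If $X\psi\approx X'\psi$ for words $X$ and $X'$, then $X_1XX_2\psi\approx X_1X'X_2\psi$ for all words $X_1,X_2$ of bounded length. Indeed, $X_1$ is unitary, and $X_2$ can be moved to Alice's side.
\end{enumerate}
Thus every identity that follows from the relations in the first item by a bounded number of substitutions holds approximately on $\psi$. These relations imply that $B_{j,1}$, $Y_2$, and $Y_3$ commute, and that $Y_1=Y_2Y_3$, $B_{j,2}=B_{j,1}Y_3$, and $B_{j,3}=B_{j,1}Y_2$. Consequently,
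\begin{equation}\label{eq:relations}
Y_pY_lB_{j,p}Y_l\psi\approx B_{j,1}Y_1\psi\approx Y_1B_{j,1}\psi\qquad(l=0,1,2,3).
\end{equation}

Now define a strategy for $G$. On the equation $e$, Alice performs her measurement for $(o,o,o;+1)$, then her measurement for $e$, and returns the entrywise product of the two triples. This answer satisfies $e$. Write $Z_1,Z_2,Z_3$ for her observables on $(o,o,o;+1)$, and put $Z_0=I$. Her first measurement acts by the pinching $X\mapsto\frac14\sum_lZ_lXZ_l$, so her $p$-th sign is described by the Hermitian contraction
\[
\tilde A=\frac14\sum_{l=0}^3Z_lA^e_pZ_lZ_p.
\]
On the variable $j$, Bob uses the two-outcome measurement $(I\pm\tilde B)/2$, where $\tilde B=\frac12(B_{j,1}Y_1+Y_1B_{j,1})$. This does not depend on $p$.

Moving Alice's operators to Bob's side and using~\eqref{eq:relations}, we obtain
\[
\tilde A\psi\approx\frac14\sum_{l=0}^3Y_pY_lB_{j,p}Y_l\psi\approx B_{j,1}Y_1\psi\approx\tilde B\psi.
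\]
Since $B_{j,1}Y_1\psi$ is a unit vector, $\langle\tilde A\psi,\tilde B\psi\rangle\ge1-O(\zeta)$. Averaging over $e$ and $p$ gives $1-\val(G)=O(\sqrt\nu)$. Letting $\nu$ tend to $2(1-\val(\cG))$ finishes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:repeat}}\label{app:repeat}

For the first inequality, the players use $k$ independent copies of a strategy for $\cG$. Alice sets her leading coordinate $x_0$ to zero, and Bob multiplies his signs over the non-blank positions. If the strategy has bias $\omega$, each position contributes a factor $(1+\omega)/2$, which is its winning probability.

For the second inequality we use Fourier decoding, in the operator form used for H{\aa}stad's test in~\cite{Hastad,TV}. Take a bounded strategy for $\cG_k$ with $\sum_x\sigma_{x|z}=\sigma$. For a string $y$ without blanks and a set $S\subseteq\{1,\dots,k\}$, let $y|S$ be $y$ with blanks outside $S$. For $b\in\{\pm1\}^k$, define
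\[
\hat B_y(b)=2^{-k}\sum_S\Big(\prod_{i\in S}b_i\Big)B_{y|S}.
\]
By Parseval's identity, $\sum_b\hat B_y(b)^2=2^{-k}\sum_SB_{y|S}^2\le I$. The operators $\hat B_y(b)^2$ can therefore be completed to a measurement for Bob in $\cG^{\otimes k}$.

Let $b(z,y,x)$ be the string with entries $c(z_i,y_i)(-1)^{a_{y_i}\cdot x_i}$. It is Bob's winning answer in $\cG^{\otimes k}$ when Alice answers $(x_1,\dots,x_k)$. With $(z,y)$ distributed as in $\cG^{\otimes k}$, the bias of our strategy for $\cG_k$ equals
\[
\E_{z,y}\sum_x(-1)^{x_0}\Tr\big[\sigma_{x|z}\hat B_y(b(z,y,x))\big].
\]
Since $\sum_x\Tr\sigma_{x|z}=1$, the Cauchy--Schwarz inequality bounds this by
\[
\Big(\E_{z,y}\sum_x\Tr\big[\sigma_{x|z}\hat B_y(b(z,y,x))^2\big]\Big)^{1/2}\le\sqrt{\val(\cG^{\otimes k})}.
\]
\qed

\end{document}
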